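\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sint}{\int_{\Sph}}
\newcommand{\rint}{\int_{\R^d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\large\bfseries A short proof of Chi's spherical harmonic series\\
for multivariate stable distributions}\\[1.5ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a stable distribution on $\R^d$, $d\ge2$, with no shift, index
$\alpha\in(0,1)\cup(1,2)$, and a nonzero polynomial spectral spherical
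density. Chi expanded its probability density, away from the origin if
$\alpha<1$, into an absolutely convergent series of spherical harmonics whose
terms have closed forms. This note gives a short proof of the three theorems
that make up that result, under their original hypotheses. All coefficients
come from one Gaussian integration by parts. For $\alpha<1$, the sum of the
series is identified by means of a compactly supported test function. No
Bessel functions, Gegenbauer polynomials or hypergeometric functions are used.
\end{abstract}

\section{Introduction}\label{s:intro}

A stable density on the line has a convergent expansion in negative powers of
$|x|$ when its index is below $1$, and a convergent power series when its
index is above $1$ (\cite{Feller}, Section XVII.6). In higher dimensions, the
dependence on the direction of $x$ must be described as well. Early expansions
are due to Kalinauskait\.e \cite{Kal1,Kal2}, for indices above $1$ and for
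symmetric laws, and to Fristedt \cite{Fristedt}, for the norm of a strictly
stable vector. Arkhipov studied asymptotic expansions of strictly stable
densities \cite{Ark1} and representations by series of generalized functions
\cite{Ark2}, starting from Abel summation of the inversion integral. Pivato
and Seco \cite{PS} used spherical harmonics to estimate the spectral measure.
Chi \cite{Chi} obtained absolutely convergent series of spherical harmonics
with explicit terms. The purpose of this note is to simplify the proof of
Chi's result.

Throughout, $d\ge2$, $\alpha\in(0,2)$, and $\mu$ is an $\alpha$-stable
distribution on $\R^d$ with no shift. This means that
$\widehat\mu(z)=\int e^{\ii\ip xz}\mu(\dd x)=e^{-\Phi(z)}$, where
\begin{equation}\label{e:Phi}
  \Phi(z)=\sint h_\alpha(\ip zv)\,\lambda(\dd v),\qquad
  h_\alpha(t)=
  \begin{cases}
    |t|^\alpha\bigl(1-\ii\tan\frac{\pi\alpha}2\,\sign t\bigr),&\alpha\ne1,\\[.5ex]
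    |t|+\frac{2\ii}\pi\,t\ln|t|,&\alpha=1,
  \end{cases}
\end{equation}
and $\lambda$ is a finite nonzero measure on the unit sphere $\Sph$
(\cite{Sato}, Theorem 14.10). A density of $\lambda$ with respect to surface
measure is called a spectral spherical density. The distribution is
nondegenerate if no affine hyperplane carries it. Whenever $\widehat\mu$ is
integrable, $\mu$ has the continuous probability density
\begin{equation}\label{e:inv}
  g(x)=(2\pi)^{-d}\rint e^{-\ii\ip xz-\Phi(z)}\,\dd z.
\end{equation}

Chi's main result consists of Theorems 1, 4 and 9 of \cite{Chi}, which are
Theorems \ref{t:exp}, \ref{t:small} and \ref{t:large} below. Section
\ref{s:prelim} proves the Gaussian identity on which all three rest. Section
\ref{s:exp} expands $\Phi$ when the spectral spherical density is square
integrable. There the Gaussian identity replaces the hypergeometric evaluation
of Funk--Hecke integrals in \cite{Chi}, and Bessel's inequality gives absolute
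convergence without any asymptotics.

Section \ref{s:small} expands $g(x)$, $x\ne0$, when $\alpha<1$ and the spectral
spherical density is a polynomial. It contains the main simplification. The
obstacle in this case is that the exponential series of $e^{-\Phi}$ cannot be
integrated termwise in \eqref{e:inv}. The proof in \cite{Chi} inserts a factor
$e^{-\epsilon|z|}$ and passes through Bessel functions to hypergeometric
functions. Most of its length goes into bounding these, uniformly in $\epsilon$
and with control in two summation indices, so that the limit $\epsilon\to0$
can be taken inside the sum. Here $g$ is instead integrated against a function
that is compactly supported away from $0$ and whose Fourier transform is
$O(e^{-c|z|^\eta})$, where $\alpha<\eta<1$. The decay permits termwise
integration. Because the support avoids $0$, each term is exactly the
corresponding term of the desired series, integrated against the test
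function. Thus no regularized terms have to be estimated.

Section \ref{s:large} expands $g$ for every nondegenerate $\mu$ with
$\alpha>1$. As in \cite{Chi} and in the univariate case, the method is termwise
integration. It is done in one step, and a single integral controls the whole
triple series. The further results of \cite{Chi}, such as those on asymptotic
expansions and sampling, are not considered.

The ingredients are classical. Lemma \ref{l:gauss} is a form of Hecke's
identity. Lemma \ref{l:power} gives the known multipliers of the cosine
transform and its odd analogue; see \cite{OPR}, Section 2, for the even case and
its connection with the Fourier transform. Lemma \ref{l:bochner} is Bochner's
formula, obtained from Hecke's identity in the standard way (\cite{Stein},
Section III.3; \cite{SW}, Section IV.4). The test function in Lemma
\ref{l:bump} is the infinite convolution used by Ingham \cite{Ingham}; see also
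\cite{Hor}, Section 1.3. Working with functions on which an exponential series
converges is the idea of Nelson's analytic vectors \cite{Nelson}. The
contribution of this note is the proof assembled from these tools. All five
lemmas are proved below.

\section{Preliminaries}\label{s:prelim}

Let $\omega$ be surface measure on $\Sph$, let $A=\omega(\Sph)$, and let
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the $L^2(\omega)$ norm and the supremum
norm on $\Sph$. Put $u_x=x/|x|$ for $x\ne0$, and let $u_0$ be any unit vector.
As usual, $1/\Gamma$ is regarded as an entire function with zeros at
$0,-1,-2,\ldots$.

For $\alpha\ne1$, let $V$ be the restriction of $\Phi$ to $\Sph$. It is
continuous, and
\[
  \Phi(z)=|z|^\alpha V(u_z),\qquad
  \re V(u)=\sint|\ip uv|^\alpha\,\lambda(\dd v).
\]
If $\re V(u)=0$ for some $u$, then $\lambda$ is carried by $u^\perp$. In that
case $\Phi$ vanishes on $\R u$, so $\mu$ is carried by $u^\perp$ too. Hence, if
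$\lambda$ has a density or $\mu$ is nondegenerate, then
\begin{equation}\label{e:ReV}
  \min_{\Sph}\re V>0\qquad\text{and}\qquad\widehat\mu\in L^1(\R^d).
\end{equation}

\subsection{Spherical harmonics}\label{ss:sh}

Let $\HH_j$ be the space of harmonic polynomials on $\R^d$ that are homogeneous
of degree $j$, identified with their restrictions to $\Sph$. Let $\PP_n$ be the
space of restrictions to $\Sph$ of polynomials of degree at most $n$. The only
facts about spherical harmonics that we quote are the orthogonal decompositions
(\cite{SW}, Section IV.2)
\[
  \PP_n=\bigoplus_{j=0}^n\HH_j,\qquad
  L^2(\omega)=\bigoplus_{j=0}^\infty\HH_j.
\]
Write $\pi_j$ for the orthogonal projection onto $\HH_j$ and $c_j=\dim\HH_j$.
Counting monomials gives $c_j\le(j+1)^d$.

Let $(Y_{j,l})_l$ be an orthonormal basis of $\HH_j$. The sum
$\sum_l|Y_{j,l}(u)|^2$ does not depend on the basis. It is therefore rotation
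invariant and equal to its mean. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:sup}
  \sum_l|Y_{j,l}(u)|^2=\frac{c_j}A,\qquad
  \|\pi_jf\|_\infty\le\sqrt{c_j/A}\;\|\pi_jf\|_2 .
\end{equation}

Two observations explain the form of the results. First, if
$f(-u)=\overline{f(u)}$, as is the case for any real polynomial in $V$, then
$\overline{\pi_jf}=(-1)^j\pi_jf$, so $(-\ii)^j\pi_jf$ is real. Second, if $f$
is a polynomial, then $\pi_jf$ is obtained in closed form by applying the
Gram--Schmidt process to the monomials in order of degree. Indeed,
$\int\prod_i v_i^{n_i}\,\omega(\dd v)$ equals
$2\prod_i\Gamma(\frac{n_i+1}2)\big/\Gamma(\sum_i\frac{n_i+1}2)$ if every $n_i$
is even, and is $0$ otherwise.

\subsection{A Gaussian identity}

\begin{lemma}\label{l:gauss}
Let $H\in\HH_j$, $y\in\R^d$ and $t>0$. If $f\in C^j(\R)$ and
$f,f',\ldots,f^{(j)}$ grow at most polynomially, then
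\[
  \rint f(\ip yz)H(z)e^{-t|z|^2}\,\dd z
  =\frac{H(y)}{(2t)^j}\rint f^{(j)}(\ip yz)e^{-t|z|^2}\,\dd z.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$. From $\Delta H=0$ and Euler's relation
$\ip z{\nabla H(z)}=jH(z)$,
\[
  \operatorname{div}\bigl(e^{-t|z|^2}\nabla H(z)\bigr)=-2tj\,H(z)e^{-t|z|^2}.
\]
Integration by parts turns the left side of the assertion into
\[
  \frac1{2t}\rint f'(\ip yz)K(z)e^{-t|z|^2}\,\dd z,\qquad
  K(z)=\frac1j\ip y{\nabla H(z)}.
\]
Since $K\in\HH_{j-1}$ and $K(y)=H(y)$, induction finishes the proof.
\end{proof}

\section{The characteristic exponent}\label{s:exp}

For $j\ge0$ and $\re a>-1$, put
\begin{equation}\label{e:w}
  w_j(a)=\frac{\pi^{d/2}\,\Gamma(a+1)}
  {2^{a-1}\,\Gamma\bigl(\frac{j+a+d}2\bigr)\,\Gamma\bigl(\frac{a-j}2+1\bigr)}.
\end{equation}

\begin{theorem}[\cite{Chi}, Theorem 1]\label{t:exp}
Assume $\lambda=P\omega$ with $P\in L^2(\omega)$, and write $P_j=\pi_jP$. For
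$\alpha\ne1$,
\begin{equation}\label{e:exp}
  \Phi(z)=|z|^\alpha\biggl[\sum_{j\ \mathrm{even}}w_j(\alpha)P_j(u_z)
  -\ii\tan\frac{\pi\alpha}2\sum_{j\ \mathrm{odd}}w_j(\alpha)P_j(u_z)\biggr].
\end{equation}
For $\alpha=1$,
\begin{equation}\label{e:exp1}
  \Phi(z)=|z|\biggl[\sum_{j\ \mathrm{even}}w_j(1)P_j(u_z)
  +\frac{2\ii}\pi\sum_{j\ \mathrm{odd}}w_j^*P_j(u_z)\biggr]
  +\frac{2\ii\,\pi^{d/2-1}}{\Gamma(d/2+1)}\,|z|\ln|z|\,P_1(u_z).
\end{equation}
Here
\[
  w_1^*=\frac{\pi^{d/2}\beta_d}{\Gamma(d/2+1)},\qquad
  w_j^*=\frac{(-1)^{(j-3)/2}\,\pi^{d/2}\,\Gamma\bigl(\frac{j-1}2\bigr)}
  {2\,\Gamma\bigl(\frac{d+1+j}2\bigr)}\quad(j=3,5,\ldots),
\]
and, with $s_n=\sum_{l=1}^n1/l$, the constant $\beta_d$ is $1-\ln2-s_{d/2}/2$
for even $d$ and $1-s_{d+1}+s_{(d+1)/2}/2$ for odd $d$. All the series converge
absolutely, uniformly in $u_z$.
\end{theorem}

\begin{remark}
The alternative expression for $w_j(\alpha)$ in \cite{Chi} is \eqref{e:w}
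rewritten by Euler's reflection formula. If $\alpha\ne1$ and $P\in\PP_q$, then
\eqref{e:exp} exhibits $V$ as an explicit element of $\PP_q$.
\end{remark}

\subsection{Proof of Theorem \ref{t:exp}}

Say that a bounded Borel function $\kappa$ on $[-1,1]$ has \emph{multipliers}
$(\theta_j)_{j\ge0}$ if
\begin{equation}\label{e:mult}
  \sint\kappa(\ip uv)H(v)\,\omega(\dd v)=\theta_jH(u)
  \qquad(j\ge0,\ H\in\HH_j,\ u\in\Sph).
\end{equation}

\begin{lemma}\label{l:power}
Let $a\ge0$. The multipliers of $|t|^a$ are $w_j(a)$ for even $j$ and $0$ for
odd $j$. Those of $|t|^a\sign t$ are $w_j(a)$ for odd $j$ and $0$ for even $j$.
\end{lemma}

\begin{proof}
Since $H(-v)=(-1)^jH(v)$, it is enough to show that
\[
  J(a):=\int_{\ip uv>0}\ip uv^aH(v)\,\omega(\dd v)=\tfrac12w_j(a)H(u).
\]
Both sides are holomorphic in $\re a>-1$, so we may take $a$ real and greater
than $j$. Apply Lemma \ref{l:gauss} with $f(s)=\max(s,0)^a$, $y=u$ and $t=1$.
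Polar coordinates on the left and Cartesian coordinates on the right give
\[
  \tfrac12\Gamma\bigl(\tfrac{j+a+d}2\bigr)J(a)
  =\frac{H(u)}{2^j}\,\frac{\Gamma(a+1)}{\Gamma(a-j+1)}\cdot
  \tfrac12\pi^{(d-1)/2}\,\Gamma\bigl(\tfrac{a-j+1}2\bigr).
\]
The claim follows from the duplication formula
$\sqrt\pi\,\Gamma(a-j+1)=2^{a-j}\Gamma(\frac{a-j+1}2)\Gamma(\frac{a-j}2+1)$.
\end{proof}

\begin{lemma}\label{l:sum}
If $\kappa$ has multipliers $(\theta_j)$ and $f\in L^2(\omega)$, then
\[
  \sint\kappa(\ip uv)f(v)\,\omega(\dd v)=\sum_j\theta_j(\pi_jf)(u),\qquad
  \sum_j|\theta_j|\,\|\pi_jf\|_\infty\le\sqrt A\,\sup|\kappa|\,\|f\|_2.
\]
\end{lemma}

\begin{proof}
The identity holds because $f=\sum_j\pi_jf$ in $L^2(\omega)$. By \eqref{e:sup},
\eqref{e:mult} and Bessel's inequality for the function $\kappa(\ip u\cdot)$,
\[
  \sum_j|\theta_j|^2\frac{c_j}A=\sum_{j,l}|\theta_jY_{j,l}(u)|^2
  \le A\sup|\kappa|^2 .
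\]
The bound now follows from \eqref{e:sup} and the Cauchy--Schwarz inequality.
\end{proof}

For $\alpha\ne1$, the theorem is immediate from \eqref{e:Phi} and Lemmas
\ref{l:power} and \ref{l:sum}.

Let $\alpha=1$. With $t=\ip{u_z}v$, the integrand in \eqref{e:Phi} is
\[
  |z|\Bigl(|t|+\frac{2\ii}\pi\,t\ln|t|+\frac{2\ii}\pi\,t\ln|z|\Bigr).
\]
By Lemma \ref{l:power}, the only nonzero multiplier of $t$ is
$w_1(1)=\pi^{d/2}/\Gamma(d/2+1)$. Differentiate \eqref{e:mult} for
$\kappa(t)=|t|^a\sign t$ at $a=1$, which is allowed because $|t|^a\ln|t|$ is
uniformly bounded for $a$ near $1$. This shows that $t\ln|t|$ has multipliers
$w_j'(1)$ for odd $j$ and $0$ for even $j$. Lemma \ref{l:sum} then gives
\eqref{e:exp1} and its absolute convergence, with $w_j^*=w_j'(1)$.

It remains to evaluate these derivatives. For $j=2n+3$, the factor
$1/\Gamma(\frac{a-j}2+1)$ in \eqref{e:w} vanishes at $a=1$ with derivative
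$(-1)^nn!/2$, which gives the stated value. For $j=1$, with
$\psi=\Gamma'/\Gamma$,
\[
  w_1'(1)/w_1(1)=\psi(2)-\ln2-\tfrac12\psi(d/2+1)-\tfrac12\psi(1)=\beta_d,
\]
by the standard values $\psi(n+1)=\psi(1)+s_n$ and
$\psi(n+\frac12)=\psi(1)-2\ln2+2s_{2n}-s_n$. \qed

\section{The density for $\alpha\in(0,1)$}\label{s:small}

For integers $j,k\ge0$ and $\re a>-d$, put
\[
  S_{j,k}=(-\ii)^j\pi_j(V^k),\qquad
  b_j(a)=\frac{2^a}{\pi^{d/2}}\,
  \frac{\Gamma\bigl(\frac{j+a+d}2\bigr)}{\Gamma\bigl(\frac{j-a}2\bigr)}.
\]

\begin{theorem}[\cite{Chi}, Theorem 4]\label{t:small}
Assume $\alpha\in(0,1)$ and $\lambda=P\omega$, where $0\ne P\in\PP_q$ for an
integer $q\ge0$. Then $\widehat\mu\in L^1(\R^d)$, and for every $x\ne0$,
\begin{equation}\label{e:small}
  g(x)=\sum_{k=1}^\infty\frac{(-2^\alpha)^k\,\pi^{-d/2}}{k!\,|x|^{k\alpha+d}}
  \sum_{j=0}^{kq}
  \frac{\Gamma\bigl(\frac{j+k\alpha+d}2\bigr)}{\Gamma\bigl(\frac{j-k\alpha}2\bigr)}
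  \,S_{j,k}(u_x).
\end{equation}
For each $r>0$, the double series of absolute values converges uniformly on
$\{|x|\ge r\}$.
\end{theorem}

\begin{remark}
By Theorem \ref{t:exp}, $V^k$ is an explicit element of $\PP_{kq}$. Hence every
$S_{j,k}$ is real and has a closed form (Section \ref{ss:sh}), and
\begin{equation}\label{e:Vk}
  V^k=\sum_{j=0}^{kq}\ii^jS_{j,k}.
\end{equation}
\end{remark}

\subsection{Proof of Theorem \ref{t:small}}

The first lemma computes the individual terms, and the second supplies the
test function.

\begin{lemma}\label{l:bochner}
If $H\in\HH_j$, $\phi\in C_c^\infty(\R^d\setminus\{0\})$ and $\re a>-d$, then
\[
  (2\pi)^{-d}\rint|z|^a\,\ii^jH(u_z)\,\widehat\phi(-z)\,\dd z
  =b_j(a)\rint|x|^{-a-d}H(u_x)\phi(x)\,\dd x.
\]
\end{lemma}

\begin{proof}
Both sides are holomorphic in $\re a>-d$, because $\widehat\phi$ is a Schwartz
function and $\phi$ has compact support away from $0$. So we may assume
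$-d<a<0$. Then $p=(j-a)/2$ and $p'=(j+a+d)/2$ are positive, and
$p+p'=j+d/2$. Lemma \ref{l:gauss} with $f(s)=e^{-\ii s}$ and $y=x$ gives
\[
  \rint e^{-\ii\ip xz}\,\ii^jH(z)e^{-t|z|^2}\,\dd z
  =2^{-j}\pi^{d/2}\,t^{-p-p'}H(x)e^{-|x|^2/(4t)}.
\]
Integrate first against $\phi(x)\,\dd x$, and then against $t^{p-1}\,\dd t$ on
$(0,\infty)$. The result is
\[
  \Gamma(p)\rint\frac{\ii^jH(z)}{|z|^{2p}}\,\widehat\phi(-z)\,\dd z
  =2^{a+d}\pi^{d/2}\,\Gamma(p')\rint\frac{H(x)}{|x|^{2p'}}\,\phi(x)\,\dd x.
\]
Fubini's theorem applies since these two integrals converge absolutely. Divide
by $(2\pi)^d\Gamma(p)$.
\end{proof}

\begin{lemma}\label{l:bump}
For each $\eta\in(0,1)$ there are $c>0$ and a probability density
$\rho\in C_c^\infty(\R^d)$ such that $|\widehat\rho(z)|\le e^{1-c|z|^\eta}$ for
all $z$.
\end{lemma}

\begin{proof}
Let $U_1,U_2,\ldots$ be independent and uniform on $[-1,1]^d$. The random
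vector $W=\sum_nn^{-1/\eta}U_n$ is bounded, as $1/\eta>1$. For $z\ne0$ put
$s=\max_i|z_i|\ge|z|/\sqrt d$. At $z$, the characteristic function of the $n$th
summand has modulus at most $\min(1,n^{1/\eta}/s)$, and this is at most $1/e$
when $n\le(s/e)^\eta$. So the characteristic function of $W$ has modulus at
most $e^{1-(s/e)^\eta}$. By Fourier inversion, $W$ has a smooth density $\rho$.
\end{proof}

We turn to the theorem. The integrability of $\widehat\mu$ is contained in
\eqref{e:ReV}.

\medskip\noindent\emph{Step 1: the series converges.}
Let $k\ge1$ and $0\le j\le kq$. Put $y=(j-k\alpha)/2$, $s=k\alpha+d/2$ and
$n=\lceil s\rceil+1$. Since $y+s\ge1$ and $\Gamma$ increases on $[2,\infty)$, we
have $\Gamma(y+s)\le\Gamma(y+s+1)\le\Gamma(y+n)$. Therefore
\[
  \Bigl|\frac{\Gamma(y+s)}{\Gamma(y)}\Bigr|
  \le|y(y+1)\cdots(y+n-1)|\le(Ck)^{k\alpha+d/2+2},
\]
with $C\ge1$ independent of $j$ and $k$. By \eqref{e:sup},
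$\|S_{j,k}\|_\infty\le(kq+1)^{d/2}\|V\|_\infty^k$. As $k!\ge(k/e)^k$, there is a
constant $C_1$ such that
\[
  \frac1{k!}\sum_{j=0}^{kq}|b_j(k\alpha)|\,\|S_{j,k}\|_\infty
  \le\Bigl(\frac{C_1}{k^{1-\alpha}}\Bigr)^k .
\]
This proves the convergence assertion. In particular, the right side of
\eqref{e:small} defines a continuous function $G$ on $\R^d\setminus\{0\}$.

\medskip\noindent\emph{Step 2: its sum is $g$.}
Fix $x_0\ne0$ and $\eta\in(\alpha,1)$, and take $\rho$ from Lemma \ref{l:bump}.
Let $\phi(x)=\epsilon^{-d}\rho((x-x_0)/\epsilon)$, with $\epsilon>0$ so small
that $0$ lies outside the support of $\phi$. Because $\eta>\alpha$, the function
\[
  \sum_{k=0}^\infty\frac{|\Phi(z)|^k}{k!}\,|\widehat\phi(-z)|
  \le\exp\bigl\{1+\|V\|_\infty|z|^\alpha-c\epsilon^\eta|z|^\eta\bigr\}
\]
is integrable. So \eqref{e:inv}, termwise integration, \eqref{e:Vk} and Lemma
\ref{l:bochner} give
\begin{align*}
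  \rint g\phi\,\dd x
  &=(2\pi)^{-d}\rint e^{-\Phi(z)}\widehat\phi(-z)\,\dd z\\
  &=\sum_{k=0}^\infty\frac{(-1)^k}{k!}\sum_{j=0}^{kq}(2\pi)^{-d}
    \rint|z|^{k\alpha}\,\ii^jS_{j,k}(u_z)\,\widehat\phi(-z)\,\dd z\\
  &=\sum_{k=0}^\infty\frac{(-1)^k}{k!}\sum_{j=0}^{kq}b_j(k\alpha)
    \rint\frac{S_{j,k}(u_x)}{|x|^{k\alpha+d}}\,\phi(x)\,\dd x
  =\rint G\phi\,\dd x.
\end{align*}
The last equality uses Step 1 and $b_0(0)=0$. Both $g$ and $G$ are continuous
at $x_0$. Letting $\epsilon\to0$ in $\int g\phi=\int G\phi$ therefore yields
$g(x_0)=G(x_0)$. \qed

\section{The density for $\alpha\in(1,2)$}\label{s:large}

Here $\lambda$ need not have a density. If $\mu$ is nondegenerate, then by
\eqref{e:ReV} one can choose a real number
\begin{equation}\label{e:R}
  R>\max_{\Sph}\frac{|V|^2}{2\re V}.
\end{equation}
Put $V_*=R-V$ and $S^*_{j,k}=(-\ii)^j\pi_j(V_*^k)$.

\begin{theorem}[\cite{Chi}, Theorem 9]\label{t:large}
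Assume that $\alpha\in(1,2)$, that $\mu$ is nondegenerate, and that $R$
satisfies \eqref{e:R}. Then for every $x\in\R^d$,
\begin{equation}\label{e:large}
  g(x)=\frac{2^{1-d}}{\pi^{d/2}\alpha}\sum_{n=0}^\infty\Bigl(\frac{|x|}2\Bigr)^n
  \sum_{m=0}^{\lfloor n/2\rfloor}\frac{(-1)^m}{m!\,\Gamma(n-m+\frac d2)}
  \sum_{k=0}^\infty
  \frac{\Gamma\bigl(k+\frac{n+d}\alpha\bigr)}{k!\,R^{k+(n+d)/\alpha}}
  \,S^*_{n-2m,k}(u_x).
\end{equation}
For each $M>0$, the triple series of absolute values converges uniformly on
$\{|x|\le M\}$. For $X\sim\mu$, the density of $|X|$ at $r>0$ is
\begin{equation}\label{e:norm}
  \frac{(r/2)^{d-1}}{\pi^{d/2}\alpha}\sum_{n=0}^\infty
  \frac{(-r^2/4)^n}{n!\,\Gamma(n+\frac d2)}
  \sum_{k=0}^\infty
  \frac{\Gamma\bigl(k+\frac{2n+d}\alpha\bigr)}{k!\,R^{k+(2n+d)/\alpha}}
  \sint V_*^k\,\dd\omega .
\end{equation}
\end{theorem}

\begin{remark}
When the spectral spherical density is a polynomial, so is $V_*$, by Theorem
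\ref{t:exp}. Section \ref{ss:sh} then provides a closed form for every term of
\eqref{e:large} and \eqref{e:norm}.
\end{remark}

\subsection{Proof of Theorem \ref{t:large}}

By \eqref{e:R}, $|V_*|^2=R^2-2R\re V+|V|^2<R^2$ on the compact set $\Sph$, so
$D:=\|V_*\|_\infty<R$. Put
\[
  I_{n,k}=\int_0^\infty r^{n+k\alpha+d-1}e^{-Rr^\alpha}\,\dd r
  =\frac{\Gamma\bigl(k+\frac{n+d}\alpha\bigr)}{\alpha R^{k+(n+d)/\alpha}}.
\]
Since $\alpha>1$, for every $M>0$,
\begin{equation}\label{e:major}
  \sum_{n,k\ge0}\frac{M^nD^k}{n!\,k!}I_{n,k}
  =\int_0^\infty r^{d-1}e^{Mr-(R-D)r^\alpha}\,\dd r<\infty.
\end{equation}
In polar coordinates $z=rv$, the integrand of \eqref{e:inv} is
$e^{-Rr^\alpha}e^{-\ii r\ip xv}e^{r^\alpha V_*(v)}$. Expand the last two
factors. By \eqref{e:major}, termwise integration is allowed, and
\[
  g(x)=(2\pi)^{-d}\sum_{n,k\ge0}\frac{|x|^nI_{n,k}}{n!\,k!}\,
  (-\ii)^n\sint\ip{u_x}v^nV_*(v)^k\,\omega(\dd v).
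\]
By Lemma \ref{l:power} and \eqref{e:w}, the nonzero multipliers of $t^n$ are the
numbers $w_{n-2m}(n)$ with $0\le m\le n/2$. Hence Lemma \ref{l:sum} gives
\[
  (-\ii)^n\sint\ip uv^nV_*(v)^k\,\omega(\dd v)
  =\sum_{m=0}^{\lfloor n/2\rfloor}
  \frac{(-1)^m\,\pi^{d/2}\,n!}{2^{n-1}\,m!\,\Gamma(n-m+\frac d2)}\,S^*_{n-2m,k}(u),
\]
and shows that the supremum norms of the terms on the right add up to at most
$AD^k$. Substitution yields \eqref{e:large}, and \eqref{e:major} yields the
convergence assertion.

Finally, the density of $|X|$ is $r^{d-1}\sint g(ru)\,\omega(\dd u)$. Integrate
\eqref{e:large} termwise. The integral of $S^*_{j,k}$ is $0$ for $j\ge1$ and
$\sint V_*^k\,\dd\omega$ for $j=0$. Only the terms with $n=2m$ remain, and they
form \eqref{e:norm}. \qed

\end{document}
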